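\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem*{theorem*}{Theorem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Ber}{\mathsf{Ber}}
\newcommand{\LPN}{\mathsf{LPN}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\rank}{\operatorname{rank}}

\title{Local Trapdoors for Random Matrices from Low-Noise LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trapdoored matrix looks uniformly random, yet its trapdoor lets one multiply it by a vector in near-linear time. We show that over a fixed finite field a trapdoor can save much more. Under the learning parity with noise (LPN) assumption with low noise, a random $n\times n$ matrix is computationally indistinguishable from a product $M=LR$ in which every row of $L$ and every column of $R$ has at most $s$ nonzero entries. We get $s=n^{\eps}$ if LPN in dimension $k$ is polynomially hard at every noise rate $k^{-\delta}$ with $\delta<1$. We get $s=\poly(\log n)$ if LPN at noise rate $t/k$ is $2^{t^\alpha}$-hard for some $\alpha>0$.

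With such a \emph{local trapdoor}, changing one coordinate of $v$ or reading one coordinate of $Mv$ takes $O(s)$ time. For a truly random matrix, any such factorization needs $s=\Omega(n/\log n)$. The construction extends to exponentially large matrices. If the second assumption holds for every $\alpha<1$, then $s=\log^{2+\eps}n$. In that case polynomial-time natural proofs cannot show that a linear map needs more than $n\log^{2+\eps}n$ wires in depth two, or more than $\log^{2+\eps}n$ probes per dynamic operation.

Every local family can be broken in time $\exp(\tilde O(s^2))$. As a complement, assuming a nearly exponentially secure local pseudorandom generator on a regular hypergraph, we give non-local trapdoors over $\F_2$ with security $2^\lambda$ and size $n^{1+\eps}\sqrt\lambda$. Earlier LPN-based constructions pay a full factor of $\lambda$.
\end{abstract}

\section{Introduction}

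Vaikuntanathan and Zamir~\cite{VZ} proposed using cryptography to make ordinary algorithms faster. Their tool, found independently by Braverman and Newman~\cite{BN}, is the \emph{trapdoored matrix}: a pseudorandom $n\times n$ matrix $M$ with a secret circuit of near-linear size for the map $v\mapsto Mv$. No efficient algorithm notices when its random matrix is replaced by such an $M$, so its products become cheaper and its analysis stays the same. Since a vector has $n$ coordinates, this quadratic speedup may look like the most one can ask for.

Many algorithms, however, never need a whole product. They change one coordinate of $v$ and later ask for one coordinate of $Mv$, or they multiply by a small submatrix chosen at run time. Here the length of a vector is no obstacle. The obstacle is that every coordinate of $v$ affects a constant fraction of the coordinates of $Mv$, so either the update or the query seems to require about $n$ steps.

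In this work we show that, over finite fields, cryptography removes this obstacle. Under low-noise LPN we construct a distribution of matrices $M=LR$ with two properties:
\begin{itemize}
\item \textbf{Indistinguishability:} Without the factors $L$ and $R$, no efficient test can tell $M$ from a uniformly random matrix.
\item \textbf{Locality:} Each row of $L$ and each column of $R$ has at most $s$ nonzero entries, where $s$ is $n^\eps$ or $\poly(\log n)$ according to the strength of the assumption.
\end{itemize}
The holder of the trapdoor stores $Rv$ in place of $v$. An update then changes $s$ stored values, and a query reads $s$ of them. Under the stronger assumption, this is an exponential improvement in the time per operation.

\subsection{Random Matrices in Dynamic and Sparse Computation}

Dense random matrices are easy to analyze, but they are a poor fit for sparse or changing data.
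\begin{itemize}
\item \textit{Linear sketches:} Each item of a stream adds an entire column of the matrix to the sketch.
\item \textit{Sparse linear algebra:} Compressing a sparse matrix by a dense random one takes much longer than reading it.
\item \textit{Rateless codes:} Each symbol of a random linear code depends on a constant fraction of the message.
\item \textit{Huge random objects:} An exponentially large matrix can be sampled lazily, but $Q$ updates and queries may then involve about $Q^2$ of its entries.
\end{itemize}
The usual remedy is to design a sparse substitute and prove that it has the one property the application needs. Examples are the rank algorithm of Cheung, Kwok and Lau~\cite{CKL} and Luby's LT codes~\cite{Luby}. A local trapdoor makes the products cheap while keeping every efficiently testable property of the dense matrix.

\subsection{Our Results}

Throughout, $\F$ is a fixed finite field and adversaries are non-uniform. We call a matrix \emph{$s$-local} if it has a factorization as above.

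\begin{theorem*}[Theorem~\ref{thm:main}]
If LPN over $\F$ is polynomially hard at every noise rate $k^{-\delta}$ with $\delta<1$, then for every $\eps>0$ there are $n^{\eps}$-local trapdoored matrices over $\F$. If LPN at noise rate $t/k$ is $2^{t^\alpha}$-hard (Conjecture~\ref{conj:sub}), then there are $(\log n)^c$-local trapdoored matrices for every $c>2/\alpha$.
\end{theorem*}

For comparison, the base construction of~\cite{VZ}, a low-rank matrix plus a sparse one, is $\tilde O(\sqrt n)$-local. We know of no earlier bound below this. The recursions of~\cite{VZ,BN} reduce the size of the circuit by increasing its depth. Ours has $2ns$ wires and depth two.

Locality also makes sense for matrices that are too large to write down.

\begin{theorem*}[Theorem~\ref{thm:huge}]
Under the polynomial assumption above, there is a pseudorandom function whose table is an $O(\lambda^2)$-local matrix of dimension $2^{\poly(\lambda)}$. Given the $\lambda$-bit key, each update to $v$ and each query to $Mv$ takes $\poly(\lambda)$ time.
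\end{theorem*}

Section~\ref{sec:limits} gives unconditional limits. A truly random matrix needs $s=\Omega(n/\log n)$, and any pseudorandom family needs $s=\Omega(\log n)$. Moreover, an $s$-local family is always broken in time $\exp(\tilde O(s^2))$.

The last limit matters because some properties of a random matrix, such as the distance of the code it generates, are only known to be testable in exponential time. The earlier LPN-based trapdoors do not help here either. Their cost for security $2^\lambda$ grows like $n\lambda$, as Braverman, Jain and Newman point out~\cite{BJN}, so the polynomial saving disappears at $\lambda=n$. Our second construction gives up locality and improves this dependence.

\begin{theorem*}[Theorem~\ref{thm:exp}]
Assume regular local pseudorandom generators with polynomial stretch and nearly exponential security (Conjecture~\ref{conj:prg}). For every $\eps>0$ and $1\le\lambda\le n^2$ there are trapdoored matrices over $\F_2$ with security $2^\lambda$ and circuits of size $n^{1+\eps}\sqrt\lambda$. In particular, size $n^{3/2+\eps}$ suffices against all tests of size $2^{O(n)}$.
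\end{theorem*}

\paragraph{A Bird's Eye View of the Proofs.}
The local construction has no recursion. Apart from a few dense columns, column $w$ of $L$ is a random vector of density about $t/w$, and $R$ is an independent transposed copy of $L$. The weight of a row of $L$ is therefore a harmonic sum.

The proof shows that a random low-rank matrix can double its rank by absorbing a product of two sparse matrices. Let $A,B$ be uniform and let $E,E'$ be sparse. Replacing $B$ by $B+ZE'$ for a uniform $Z$ does not change its distribution, and it turns
\[
AB+EE' \qquad\text{into}\qquad AB+(AZ+E)E'.
\]
The matrix $AZ+E$ consists of LPN samples, so we may treat it as uniform. The same step on the other side makes $E'$ uniform. The dense secret $Z$ occurs only in the proof, so the trapdoor never has to multiply by it.

For the exponentially secure construction, we evaluate a pseudorandom function along walks in a grid. The circuit is too small to remember the input of the function, so it guesses each digit again whenever it needs it. By convexity, inconsistent guesses can corrupt only those blocks that are closer to the diagonal than the intended ones. Independent copies of the circuit mask these blocks, one distance at a time.

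\subsection{Motivating Applications}

\paragraph{Black-box speedups for sparse inputs.}
Under the stronger LPN assumption, an algorithm that applies a random matrix to sparse vectors pays a polylogarithmic cost for each nonzero input and each output it reads. The same holds for two-sided products $MXM'$. For example, the textbook test for $\rank X\ge k$ compresses $X$ by dense random matrices and computes the rank of the result. It now runs in time $\tilde O(\mathrm{nnz}(X)+k^\omega)$ with no new analysis. This particular bound is known unconditionally through a tailored construction~\cite{CKL}.

\paragraph{A barrier at $\log^2 n$.}
Several well-known lower bounds stop at the exponent two. Depth-two circuits for good codes need $\Omega(n(\log n/\log\log n)^2)$ wires~\cite{GHKPV}. Depth-two superconcentrators need $\Omega(n\log^2n/\log\log n)$ edges~\cite{RT}. Dynamic weighted range counting needs $\Omega((\log n/\log\log n)^2)$ probes~\cite{Larsen}. If Conjecture~\ref{conj:sub} holds for every $\alpha<1$, then no polynomial-time natural proof gives a larger exponent for linear maps over $\F$, in either the depth-two or the dynamic model (Corollary~\ref{cor:natural}).

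\paragraph{Random graphs and dynamic error correction.}
Vaikuntanathan and Zamir ask for trapdoors for other objects, including random graphs. Local trapdoors give a pseudorandom $G(n,1/2)$ in which parity queries about a changing vertex set are fast. They also give a dynamic version of the error-correcting reduction in~\cite{VZ}. Both appear in Section~\ref{sec:apps}.

\subsection{Related Work}

The connection between noisy linear equations and the pseudorandomness of low-rank plus sparse matrices goes back to Alekhnovich~\cite{Ale}. Following~\cite{VZ,BN}, Benhamouda et al.~\cite{BCH} gave a trapdoor from ring-LPN, along with heuristic candidates. Hhan and Lee~\cite{HL} added fast multiplication by the inverse, and~\cite{BJN} study a candidate built from random transvections. These works concern the cost of a whole product.

Raz~\cite{Raz} defined natural proofs for linear maps, following Razborov and Rudich~\cite{RR}, and observed that trapdoored matrices are a barrier to them. We use his definition and his argument. What is new is that the barrier reaches depth two and dynamic data structures. Kouck\'y, Loff, Molli and Saks~\cite{KLMS} study a natural-proofs barrier for general data-structure problems, based on conjectured local pseudorandom functions.

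Sparse matrices with geometrically varying densities appear in the depth-two codes of~\cite{GHKPV} and in the variable-density LPN assumption of Boyle et al.~\cite{BCG}. We borrow this density profile. Variable-density LPN is a separate assumption in which the sparse matrix is public, and we do not prove it. Both of our factors are secret, and security reduces to LPN with a uniform matrix. Theorem~\ref{thm:huge} is in the spirit of the huge random objects of Goldreich, Goldwasser and Nussboim~\cite{GGN}.

The convexity argument in Section~\ref{sec:exp} is the one behind the constructions of Behrend~\cite{Beh}, Ruzsa and Szemer\'edi~\cite{RS}, and Hesse~\cite{Hesse}. The masking argument there resembles the use of next-block pseudoentropy by Haitner, Reingold and Vadhan~\cite{HRV}.

\section{Local Trapdoors}\label{sec:defs}

Let $q=|\F|$. Hidden constants may depend on $q$, and logarithms are binary. Two distributions are \emph{$(S,\eta)$-indistinguishable} if no Boolean circuit of size $S$ tells them apart with advantage more than $\eta$. When a reduction uses randomness independent of its challenge, we may fix that randomness by averaging, so sampling it costs nothing.

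\begin{definition}[Locality]
A matrix $M\in\F^{n\times n}$ is \emph{$s$-local} if $M=LR$ for some $r$ and some $L\in\F^{n\times r}$, $R\in\F^{r\times n}$, where every row of $L$ and every column of $R$ has at most $s$ nonzero entries. The lists of these entries form a \emph{local trapdoor} for $M$.
\end{definition}

\begin{definition}[Local Trapdoored Matrices]
A family of \emph{$s$-local trapdoored matrices} is a polynomial-time samplable distribution of $s(n)$-local matrices $M\in\F^{n\times n}$ with their trapdoors, such that polynomial-size circuits given only $M$ distinguish it from uniform with negligible advantage.
\end{definition}

Consider a data structure whose cells hold fixed linear forms in $v$, and which answers each query with a fixed linear combination of cells. Such a structure is exactly a factorization $M=LR$, and its worst-case cost per operation is the locality. In the next lemma, a \emph{step} is a field operation or an access to a zero-initialized table. A large table can be stored as a search tree.

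\begin{lemma}\label{lem:use}
Let $M=LR$ and $M'=L'R'$ be $s$-local, with known trapdoors.
\begin{enumerate}
\item A vector $v$, initially zero, can be maintained under updates $v_y\gets v_y+c$ and queries for $(Mv)_x$ in $O(s)$ steps each. The same holds for $M^{\mathsf T}$.
\item Every $a\times b$ submatrix of $M$ can be multiplied by a vector in $O((a+b)s)$ steps.
\item $M$ has a depth-two linear circuit with at most $2ns$ wires.
\item A matrix $X$, initially zero, can be maintained under entry updates and queries for entries of $MXM'$ in $O(s^2)$ steps each.
\item $M+M'$ is $2s$-local, and the entrywise product of $M$ and $M'$ is $s^2$-local.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), store $z=Rv$. An update adds $c$ times column $y$ of $R$ to $z$, and a query multiplies row $x$ of $L$ by $z$. For the transpose, use $M^{\mathsf T}=R^{\mathsf T}L^{\mathsf T}$. Item (2) takes $b$ updates and $a$ queries. In (3), the two layers are $R$ and $L$. For (4), store $RXL'$. An update adds a multiple of a column of $R$ times a row of $L'$, and a query reads the cells indexed by a row of $L$ and a column of $R'$. For (5), an entry of $M$ is the inner product of two $s$-sparse vectors. Concatenating such vectors adds inner products, and tensoring them multiplies inner products.
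\end{proof}

The answers depend only on $M$, so revealing them is harmless even if the operations are chosen adaptively. The memory access pattern depends on the trapdoor and must stay hidden.

\section{Local Trapdoors from the Learning Parity with Noise Assumption}\label{sec:lpn}

\subsection{The Low-Noise LPN Assumption}

Let $\Ber_p$ output a uniform element of $\F$ with probability $p$, and $0$ otherwise. This differs from the convention of~\cite{VZ} by a factor of $1-1/q$ in $p$. We say that $\LPN(k,n,p)$ is \emph{$(S,\eta)$-hard} if
\[
(A,\;Az+e)\qquad\text{and}\qquad (A,\;u)
\]
are $(S,\eta)$-indistinguishable, where $A\in\F^{n\times k}$, $z\in\F^k$ and $u\in\F^n$ are uniform and $e\gets\Ber_p^n$~\cite{BFKL,Ale}. Hardness is preserved when $n$ decreases, by dropping samples. It is also preserved when $p$ increases, by adding independent noise at a cost of $O(n)$ gates.

\begin{conjecture}[Polynomial low-noise LPN]\label{conj:poly}
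For every constant $0<\delta<1$ and all polynomials $n(k)$ and $S(k)$, there is a negligible function $\eta$ such that $\LPN(k,n(k),k^{-\delta})$ is $(S(k),\eta(k))$-hard.
\end{conjecture}

This is the non-uniform version of the assumption under which~\cite{VZ} obtain circuits of size $n^{1+\eps}$. Polylogarithmic bounds need lower noise. There it is natural to measure hardness by $t=pk$, as Hhan and Lee do for ring-LPN~\cite{HL}.

\begin{conjecture}[Low-noise LPN with exponent $\alpha\in(0,1)$]\label{conj:sub}
For all sufficiently large $t$ and all $k$ with $t^2\le k\le 2^{t^\alpha}$, the problem $\LPN(k,\lfloor 2^{t^\alpha}\rfloor,t/k)$ is $(2^{t^\alpha},2^{-t^\alpha})$-hard.
\end{conjecture}

The noise rate here lies between $k^{-1/2}$ and $(\log k)^{1/\alpha}/k$. The best attacks we know in this range guess $k$ noise-free samples~\cite{Prange} and need $2^{\Omega(t)}$ trials. They are consistent with the conjecture for every $\alpha<1$.

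\subsection{Construction from LPN}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Under Conjecture~\ref{conj:poly}, for every $\eps>0$ there is a family of $n^\eps$-local trapdoored matrices over $\F$.
\item[(b)] Under Conjecture~\ref{conj:sub} with exponent $\alpha$, for every $c>2/\alpha$ there is a family of $(\log n)^c$-local trapdoored matrices over $\F$.
\end{enumerate}
The locality bounds hold for all sufficiently large $n$, and the inner dimension is $O(n)$.
\end{theorem}

\paragraph{The Construction.}
Fix a power of two $t\ge2$ and an integer $J\ge0$, and put $k_j=2^{j-1}t^2$ for $j\ge1$. We define a distribution $\nu_{t,J}$ on vectors made of $J+1$ independent blocks, called \emph{levels}.
\begin{itemize}
\item Level $0$ consists of $t^2$ uniform field elements.
\item Level $j\in\{1,\dots,J\}$ has $k_j$ positions. Mark each independently with probability $t/k_j$. If more than $6t$ are marked, remove all the marks. Fill the marked positions with uniform field elements and the others with $0$.
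\end{itemize}
The levels before level $j$ have total length exactly $k_j$. The whole vector has length $2^Jt^2$ and at most $t^2+6tJ$ nonzero entries.

Draw the $n$ rows of $L$ and the $n$ columns of $R$ independently from $\nu_{t,J}$. Let $\mathcal D_{n,t,J}$ be the distribution of $M=LR$. Splitting $L$ and $R$ into levels, we have
\[
M=L_0R_0+L_1R_1+\dots+L_JR_J .
\]

\paragraph{Doubling the Rank.}
Let $\mathcal P_k$ be the distribution of $AB$ for independent uniform $A\in\F^{n\times k}$ and $B\in\F^{k\times n}$.

\begin{lemma}\label{lem:double}
Suppose $\LPN(k,n,p)$ is $(S,\eta)$-hard. Let $A,B$ be as above, and independently let $E\gets\Ber_p^{n\times k}$ and $E'\gets\Ber_p^{k\times n}$. Then $AB+EE'$ is $(S-\poly(n,k),\,2k\eta)$-indistinguishable from $\mathcal P_{2k}$.
\end{lemma}
\begin{proof}
Let $Z\in\F^{k\times k}$, $A'\in\F^{n\times k}$ and $B'\in\F^{k\times n}$ be uniform and independent of everything else. Given $A$, one can generate further columns of the form $Az+e$. A hybrid over the $k$ columns therefore shows that
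\begin{equation}\label{eq:left}
(A,\;AZ+E)\quad\text{and}\quad(A,\;A')
\end{equation}
are $(S-\poly(n,k),k\eta)$-indistinguishable. By transposing, so are
\begin{equation}\label{eq:right}
(B,\;ZB+E')\quad\text{and}\quad(B,\;B').
\end{equation}

First apply to~\eqref{eq:left} the map $(A,Y)\mapsto AB+YE'$, with fresh $B$ and $E'$. The first pair becomes
\[
A(B+ZE')+EE'.
\]
Conditioned on $A,Z,E,E'$, the matrix $B+ZE'$ is uniform, so this is distributed as $AB+EE'$. The second pair becomes $AB+A'E'$.

Next apply to~\eqref{eq:right} the map $(B,Y)\mapsto AB+A'Y$, with fresh $A$ and $A'$. The first pair becomes
\[
(A+A'Z)B+A'E'.
\]
Conditioned on $A',Z,B,E'$, the matrix $A+A'Z$ is uniform, so this is distributed as $AB+A'E'$. The second pair becomes $AB+A'B'$, whose distribution is $\mathcal P_{2k}$. Both maps have size $\poly(n,k)$, and the two advantages add.
\end{proof}

\paragraph{From Low Rank to Uniform.}
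We now apply the lemma once for each level.

\begin{lemma}\label{lem:concrete}
Suppose that $2^Jt^2\ge n+t$, and that $\LPN(k,n,t/k)$ is $(S,\eta)$-hard for every power of two $k$ with $t^2\le k<n+t$. Then $\mathcal D_{n,t,J}$ is
\[
\Big(S-\poly(n,t),\;\;4(n+t)\eta+2^{-t}+2nJ\cdot2^{-6t}\Big)\text{-indistinguishable}
\]
from the uniform distribution on $\F^{n\times n}$. The polynomial does not depend on $J$.
\end{lemma}
\begin{proof}
A level of length $k$ receives at least $6t$ marks with probability at most
\[
\binom{k}{6t}(t/k)^{6t}\le(e/6)^{6t}\le2^{-6t}.
\]
At a statistical cost of $2nJ\cdot2^{-6t}$, we may thus omit the step that removes marks. Then, for $j\ge1$, the entries of $L_j$ and $R_j$ are independent samples from $\Ber_{t/k_j}$.

Let $j^*\le J$ be the least $j\ge0$ with $2^jt^2\ge n+t$. For $0\le j\le j^*$ define
\[
H_j=P_j+\sum_{i>j}L_iR_i,\qquad\text{where } P_j\gets\mathcal P_{2^jt^2}\text{ is independent of the sum.}
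\]
Then $H_0$ is distributed as $M$. For $1\le j\le j^*$ we have $t^2\le k_j<n+t$ and $P_{j-1}\gets\mathcal P_{k_j}$. By Lemma~\ref{lem:double}, the advantage between $P_{j-1}+L_jR_j$ and $P_j$ is at most $2k_j\eta$. The sum over $i>j$ is an independent $n\times n$ matrix, which the reduction can fix and add. So the same bound holds between $H_{j-1}$ and $H_j$. Since the $k_j$ double at each step, these advantages total at most $4(n+t)\eta$.

Finally, write $P_{j^*}=AB$ with inner dimension $r\ge n+t$. By a union bound over nonzero row vectors, $A$ fails to have rank $n$ with probability at most $q^{n-r}\le2^{-t}$. When $A$ has rank $n$, the product $AB$ is uniform, and so is $H_{j^*}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both cases we use $\mathcal D_{n,t,J}$ with the least $J$ such that $2^Jt^2\ge n+t$. Our choices satisfy $t^2\le n$ for large $n$. Hence $J=O(\log n)$, the inner dimension is $O(n)$, and the distribution can be sampled in polynomial time, up to negligible error in sampling field elements.

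(a) We may assume $\eps<1$. Let $t$ be the largest power of two that is at most $n^{\eps/3}$. For large $n$, the locality $t^2+6tJ$ is at most $n^\eps$. Every dimension $k$ in Lemma~\ref{lem:concrete} satisfies $n^{2\eps/3}/4\le k\le2n$. So $n$ is bounded by a fixed polynomial in $k$, and $t/k\ge k^{-\delta}$ for $\delta=1-\eps/4$. For every polynomial size bound, Conjecture~\ref{conj:poly} then gives a value $\eta$ that is negligible in $n$ and valid for all these $k$. The other error terms are also negligible.

(b) Choose $\beta$ with $1/\alpha<\beta<c/2$, and let $t$ be the least power of two that is at least $(\log n)^\beta$. Since $\beta>1$, the locality is $O((\log n)^{2\beta})$, which is at most $(\log n)^c$ for large $n$. Since $\alpha\beta>1$, the quantity $2^{t^\alpha}$ is superpolynomial in $n$. Conjecture~\ref{conj:sub} therefore supplies the hypothesis of Lemma~\ref{lem:concrete} with superpolynomial $S$ and negligible $\eta$.
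\end{proof}

\paragraph{Remark:}
If only the first $m\le n$ rows of $M$ are used, the last step of the proof needs only those rows of $A$ to be independent. It then suffices that $2^Jt^2\ge m+t$. So a sketch with $m$ rows can be stored in $O(m+t^2)$ field elements.

\subsection{Exponentially Large Matrices}

The distribution $\nu_{t,J}$ does not depend on $n$, and extra levels do no harm. This lets us generate rows and columns on demand.

\begin{theorem}\label{thm:huge}
Assume Conjecture~\ref{conj:poly}, and let $m=m(\lambda)$ be a polynomial. There are matrices $M_\kappa=L_\kappa R_\kappa\in\F^{2^m\times2^m}$, indexed by keys $\kappa\in\{0,1\}^\lambda$, such that:
\begin{enumerate}
\item each row of $L_\kappa$ and each column of $R_\kappa$ has $O(\lambda^2)$ nonzero entries, which can be listed in $\poly(\lambda)$ time given $\kappa$;
\item the map $(x,y)\mapsto M_\kappa[x,y]$ is a pseudorandom function.
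\end{enumerate}
\end{theorem}
\begin{proof}
Let $t$ be the least power of two that is at least $\lambda$, and let $J=t$. A vector from $\nu_{t,J}$ has at most $7t^2$ nonzero entries, each with an index of $O(\lambda)$ bits. We can sample its list of entries in $\poly(\lambda)$ time, to within statistical distance $2^{-\lambda}$. At each level, compute the binomial probabilities of $0,\dots,6t$ marks to polynomially many bits, sample the number of marks, and then sample their positions and values.

LPN implies one-way functions, and hence pseudorandom functions $f_\kappa$ with any polynomial output length~\cite{BFKL,HILL,GGM}. Define row $x$ of $L_\kappa$ by running the sampler with coins $f_\kappa(0,x)$. Define column $y$ of $R_\kappa$ using coins $f_\kappa(1,y)$. This gives (1).

For (2), consider a polynomial-size adversary making at most $Q=\poly(\lambda)$ adaptive queries. Replace $f_\kappa$ by a random function, and the sampler by $\nu_{t,J}$. This changes its acceptance probability negligibly. All rows and columns are now independent and identically distributed. We can therefore simulate the oracle perfectly from one matrix drawn from $\mathcal D_{Q,t,J}$: assign the $i$th new row index that is queried to row $i$, and likewise for columns. If that matrix is uniform, the same procedure simulates a random function.

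It remains to apply Lemma~\ref{lem:concrete} with $n=Q$. For large $\lambda$ we have $2^Jt^2\ge Q+t$, and $Q+t\le\lambda^C$ for some constant $C>1$. Every dimension $k$ in the lemma lies between $\lambda^2$ and $\lambda^C$. So $Q$ is polynomial in $k$ and $t/k\ge k^{-(1-1/C)}$. By Conjecture~\ref{conj:poly}, the advantage is negligible in $\lambda$.
\end{proof}

\begin{corollary}
Assume Conjecture~\ref{conj:poly}. Consider a $\poly(\lambda)$-time algorithm that maintains initially zero vectors by coordinate updates, and adaptively asks an oracle for coordinates of their products with a uniform $2^m\times2^m$ matrix. Each operation can be served in time bounded by a fixed polynomial in $\lambda$ and $m$, while the algorithm's output remains computationally indistinguishable from the original.
\end{corollary}
\begin{proof}
Use $M_\kappa$ with a fresh key, and apply Lemma~\ref{lem:use}(1) with tables stored as tries. If there are $Q$ operations, each answer is determined by at most $Q$ entries of the matrix. A distinguisher for the output would thus contradict Theorem~\ref{thm:huge}(2).
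\end{proof}

\section{Barriers, Random Graphs and Error Correction}\label{sec:apps}

\subsection{Natural Proofs}

Following Raz~\cite{Raz}, call a sequence of sets $\mathcal C_n\subseteq\F^{n\times n}$ a \emph{natural property} if membership is decidable in time $\poly(n)$ and $\mathcal C_n$ has density at least $1/\poly(n)$. A natural proof establishes its lower bound for every matrix in such a set. In the dynamic problem below, the matrix is a fixed part of the problem.

\begin{corollary}\label{cor:natural}
Assume Conjecture~\ref{conj:sub} with exponent $\alpha$, and let $c>2/\alpha$. For all large $n$, every natural property contains a matrix $M$ such that:
\begin{enumerate}
\item $M$ has a depth-two linear circuit with at most $2n(\log n)^c$ wires;
\item updates to $v$ and queries to $Mv$ can each be handled by probing at most $(\log n)^c$ cells, each holding one field element.
\end{enumerate}
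If the conjecture holds for every $\alpha<1$, then this is true for every $c>2$.
\end{corollary}
\begin{proof}
Otherwise, by Lemma~\ref{lem:use}, the membership test would reject every matrix from Theorem~\ref{thm:main}(b) for infinitely many $n$. It accepts a uniform matrix with probability at least $1/\poly(n)$, which contradicts indistinguishability.
\end{proof}

The corollary says nothing about proofs whose underlying property takes exponential time to check.

\subsection{Trapdoored Random Graphs}

\begin{corollary}
Assume a family of $s$-local trapdoored matrices over $\F_2$, and fix a constant $h\ge1$. There is a distribution of graphs, indistinguishable from $G(n,1/2)$, whose trapdoor supports the following operations on an initially empty vertex set $V$ in $O(s^h)$ steps each: inserting or deleting a vertex, reporting the parity of the number of edges inside $V$, and reporting the parity of the number of common neighbors in $V$ of any $h$ given vertices.
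\end{corollary}
\begin{proof}
Use the adjacency matrix $M+M^{\mathsf T}$, which is distributed as $G(n,1/2)$ when $M$ is uniform. Its entries are $\langle a_x,b_y\rangle$ for $2s$-sparse vectors $a_x,b_y$. Store $z=\sum_{y\in V}b_y^{\otimes h}$. The parity of the number of common neighbors of $x_1,\dots,x_h$ in $V$ is $\langle a_{x_1}\otimes\dots\otimes a_{x_h},z\rangle$. Taking every $x_i=x$ gives the parity of the number of neighbors of $x$ in $V$. This is the change in the edge parity when $x$ enters or leaves $V$.
\end{proof}

\subsection{Error Correction for Dynamic Products}

The next reduction follows the one for matrix multiplication in~\cite{VZ}. Locality is what keeps its cost small for each operation.

\begin{theorem}
Assume a family of $s$-local trapdoored matrices over $\F$. Fix $\eps>0$ and a polynomial $Q(n)$. Suppose a data structure preprocesses a matrix $X$ in polynomial time, and then handles updates to $v$ and queries to $Xv$ in worst-case time $T(n)\le\poly(n)$. Suppose that for every fixed sequence of at most $Q(n)$ operations, each answer is correct with probability at least $1/q+\eps$ over a uniform $X$.

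Then there is a data structure with polynomial preprocessing and $O((T(n)+s)\log n)$ steps per operation that, for \textbf{every} $X$ and every such sequence, answers \textbf{all} queries correctly with probability at least $1-1/n$, for large $n$.
\end{theorem}
\begin{proof}
Draw a trapdoored $M$ and a uniform nonzero $c\in\F$. Run the given structure on $c(X+M)$, and maintain $Mv$ by Lemma~\ref{lem:use}. If the structure answers $a$ to query $x$, output $c^{-1}a-(Mv)_x$.

If $M$ were uniform, then $c(X+M)$ would be uniform and independent of $c$. The error of the structure would then be independent of $c$, and our error is that error divided by $c$. So the correct value would have probability at least $1/q+\eps$, and all wrong values would have the same probability, below $1/q$. For fixed $X$ and a fixed sequence, these events are testable by polynomial-size circuits. Their probabilities thus change negligibly when $M$ is trapdoored. Run $O(\log n)$ independent copies and return the plurality answer. A Chernoff bound and a union bound over the queries finish the proof.
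\end{proof}

\section{The Limits of Locality}\label{sec:limits}

The results in this section are unconditional and use standard arguments. The first shows that our speedup is unavailable for truly random matrices, and that locality caps security.

\begin{proposition}
Except with probability $q^{-n^2/2}$, a uniform $n\times n$ matrix has locality $\Omega(n/\log n)$. Moreover, there is a constant $C$ such that if $n\ge Cs\log(2s)$, every distribution of $s$-local matrices is distinguished from uniform with advantage at least $1/2$ by a circuit of size $2^{O(s^2\log^2(2s))}$.
\end{proposition}
\begin{proof}
A local trapdoor for an $a\times a$ matrix uses at most $2as$ inner indices. After renaming them, it is described by $2a$ lists of $s$ pairs, each consisting of an index and a field element. So there are at most $(2asq)^{2as}$ matrices of this size that are $s$-local. Taking $a=n$ gives the first claim. For the second, take $a=\lceil Cs\log(2s)\rceil$, so that the count is at most $q^{a^2}/2$ when $C$ is large. Submatrices of $s$-local matrices are $s$-local. A lookup table on the top-left $a\times a$ corner is therefore the required test.
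\end{proof}

The next bound uses the averaging over scales familiar from lower bounds for depth-two networks~\cite{Pud}.

\begin{proposition}\label{prop:log}
Every family of $s$-local trapdoored matrices has $s\ge(1/16-o(1))\log n$.
\end{proposition}
\begin{proof}
Consider the following test. Choose a uniform power of two $a\le n$ and a uniform $a\times a$ submatrix, and accept with probability equal to its rank divided by $a$. In a uniform square matrix, each row lies outside the span of the earlier rows with probability at least $1/2$. So the test accepts a uniform matrix with probability at least $1/2$.

Now let $M=LR$ be $s$-local. Let $np_w$ be the total number of nonzero entries in column $w$ of $L$ and row $w$ of $R$, so that $\sum_wp_w\le2s$. The $w$th rank-one term of $LR$ is nonzero on the submatrix with probability at most $\min(1,ap_w)^2$. Splitting the sum at $a=1/p$ gives, for every $p>0$,
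\[
\sum_{a=1,2,4,\dots}\frac{\min(1,ap)^2}{a}\le 2p+2p.
\]
Hence the test accepts $M$ with probability at most $8s/\log n$. By indistinguishability, this is at least $1/2-o(1)$.
\end{proof}

\paragraph{Remark:}
There is no real analogue of Theorem~\ref{thm:main} with bounded coefficients. If the entries of $L$ and $R$ are at most $\beta$ in absolute value, the trace norm of $LR$ is at most $\|L\|_F\|R\|_F\le ns\beta^2$. A standard Gaussian matrix $G$ has trace norm at least $\|G\|_F^2/\|G\|=\Omega(n^{3/2})$ with high probability. The trace norm is efficiently computable, so indistinguishability forces $s\beta^2=\Omega(\sqrt n)$.

\section{Exponentially Secure Trapdoors from Local Generators}\label{sec:exp}

\subsection{The Local Generator Assumption}

In this section $\F=\F_2$ and $[K]=\{0,\dots,K-1\}$. The size of a linear circuit is its number of wires. A \emph{regular $D$-local generator} with seed length $m$ and stretch $K$ is given by a predicate $P:\F_2^D\to\F_2$ and permutations $\pi_{y,1},\dots,\pi_{y,D}$ of $[m]$ for each $y\in[K]$. It maps $\sigma\in\F_2^m$ to the $K$ blocks $G_y(\sigma)\in\F_2^m$, where
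\[
G_y(\sigma)_x=P\big(\sigma_{\pi_{y,1}(x)},\dots,\sigma_{\pi_{y,D}(x)}\big).
\]
It is \emph{$(S,\eta)$-secure} if its output on a uniform seed is $(S,\eta)$-indistinguishable from uniform.

\begin{conjecture}[Regular local generators]\label{conj:prg}
For every $\delta>0$ there are constants $D$ and $\gamma>0$ such that, for all large $m$, some regular $D$-local generator with seed length $m$ and stretch $\lceil m^\gamma\rceil$ is $(2^{m^{1-\delta}},2^{-m^{1-\delta}})$-secure.
\end{conjecture}

The natural candidate is Goldreich's generator~\cite{Gol} with an XOR--majority predicate on an expanding hypergraph. Security of this strength is studied in~\cite{AL,AR}. We additionally require the hypergraph to be built from permutations, and our proof uses this restriction.

\subsection{Construction from Local Generators}

\begin{theorem}\label{thm:exp}
Assume Conjecture~\ref{conj:prg} and fix $\eps>0$. For all large $n$ and all $1\le\lambda\le n^2$, there is a distribution on $\F_2^{n\times n}$ that is $(2^\lambda,2^{-\lambda})$-indistinguishable from uniform, and whose matrices have linear circuits of size at most $n^{1+\eps}\sqrt\lambda$. Given the description of the generator, a matrix and its circuit can be sampled in time $\poly(n)$.
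\end{theorem}

The theorem follows from a reduction with only polynomial loss in security.

\begin{lemma}\label{lem:lift}
Fix constants $D$ and $d$. Let $G$ be an $(S,\eta)$-secure regular $D$-local generator with seed length $m=b^2$ and stretch $K\ge2$, and let $n=bK^d$. Given $G$, one can sample in time $\poly(n)$ a linear circuit of size $O(K^5nb)$ whose $n\times n$ matrix is $(S-\poly(n),\poly(n)\cdot\eta)$-indistinguishable from uniform.
\end{lemma}
\begin{proof}
We view an $n\times n$ matrix as an array of $b\times b$ \emph{tiles}, indexed by pairs $i,j\in[K]^d$.

\emph{Pseudorandom tiles.} Following the tree construction of~\cite{GGM}, set
\[
f_\sigma(i,j)=G_{j_d}\circ\dots\circ G_{j_1}\circ G_{i_d}\circ\dots\circ G_{i_1}(\sigma).
\]
Identify $[m]$ with $[b]\times[b]$, and let $T_\sigma(i,j)$ be $f_\sigma(i,j)$ written as a tile. The tree has fewer than $K^{2d}\le n^2$ internal nodes. By a hybrid over them, the array of all tiles is $(S-\poly(n),n^2\eta)$-indistinguishable from uniform.

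Let $U\in\F_2^{b\times m}$ have ones exactly at positions $(x,(x,y))$, and let $V\in\F_2^{m\times b}$ have ones exactly at positions $((x,y),y)$. Then
\[
T_\sigma(i,j)=U\cdot\Diag(f_\sigma(i,j))\cdot V.
\]
Let $\Pi_{y,\tau}$ be the permutation matrix with ones at positions $(x,\pi_{y,\tau}(x))$. Writing $P$ as a polynomial over $\F_2$, we have
\[
\Diag(G_y(\sigma))=P\big(\Pi_{y,1}\Diag(\sigma)\Pi_{y,1}^{\mathsf T},\;\dots,\;\Pi_{y,D}\Diag(\sigma)\Pi_{y,D}^{\mathsf T}\big).
\]
Apply this identity $2d$ times and expand. This writes $\Diag(f_\sigma(i,j))$ as a sum of $O(1)$ products of $O(1)$ factors. Each factor is either $\Diag(\sigma)$ or a permutation matrix determined by one digit of $(i,j)$. We can therefore assign each factor to a coordinate $l\in\{1,\dots,d\}$ and write it as $B(i_l,j_l)$, a matrix with at most one nonzero entry in each row. Insert identity factors so that every product has exactly $\ell$ factors for each coordinate, for some constant $\ell\ge1$. Define each factor to be zero on integer arguments outside $[K]^2$.

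\emph{Classes.} For a pair $(i,j)$, write $j-i=\ell a+\rho$ with $\rho\in[\ell]^d$ and $a\in\mathbb Z^d$. Then $|a_l|\le K$ for all $l$. The \emph{class} of $(i,j)$ is $(\rho,\|a\|^2)$, where the norm is Euclidean. There are $O(K^2)$ classes. For each class $(\rho,h)$ we construct a matrix $X^\sigma_{\rho,h}$ with a circuit of size $O(K^{d+3}m)$, such that:
\begin{itemize}
\item[(i)] its tile $(i,j)$ equals $T_\sigma(i,j)$ whenever $(i,j)$ has class $(\rho,h)$;
\item[(ii)] its tile $(i,j)$ is zero unless $(i,j)$ has class $(\rho,h')$ with $h'\le h$.
\end{itemize}

\emph{Walks.} Fix one of the products. A \emph{walk} starts at a point $i\in[K]^d$ and makes one move for each factor, from left to right. Suppose the walk is at $z\in\mathbb Z^d$, the next factor $B$ is assigned to coordinate $l$, and $u$ earlier factors were assigned to $l$. The walk chooses an integer $\theta\in[-K,K]$, collects the matrix
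\[
B\big(z_l-u\theta,\;\;z_l-u\theta+\ell\theta+\rho_l\big),
\]
and adds $\theta$ to $z_l$. The \emph{value} of the walk is the ordered product of the collected matrices. The walk is \emph{valid for $(i,j)$} if it ends at $j-\rho$, its total displacement is divisible by $\ell$ in every coordinate, and the squares of its moves sum to $\ell h$. Define tile $(i,j)$ of $X^\sigma_{\rho,h}$ as the sum of $U\cdot(\text{value})\cdot V$ over all products and all walks valid for $(i,j)$.

If a valid walk exists, then $j-i=\ell a+\rho$ for an integer vector $a$, and its $\ell$ moves in coordinate $l$ sum to $\ell a_l$. By Cauchy--Schwarz, their squares sum to at least $\ell a_l^2$, with equality only if all of them equal $a_l$. Hence $\|a\|^2\le h$, which proves (ii). If $\|a\|^2=h$, each product has exactly one valid walk, the one that always moves by $a_l$ in coordinate $l$. On this walk $z_l=i_l+ua_l$, so each collected matrix is $B(i_l,j_l)$. This proves (i).

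For each product, the sum over walks is computed by a layered circuit with $O(1)$ layers. An internal node records the position $z$, the displacement modulo $\ell$, the sum of squared moves so far, and an index in $[m]$. These take $O(K^d)$, $O(1)$, $O(K^2)$ and $m$ values respectively. A node has at most one wire to the next layer for each choice of $\theta$. The two end layers apply $U$ and $V$, and are wired only to the starting states and the valid final states. The total size is $O(K^{d+3}m)$.

\emph{Masking.} List the classes as $C_1,\dots,C_N$ in nondecreasing order of $h$. Draw independent seeds $\sigma_1,\dots,\sigma_N$, let $X_g$ be the matrix constructed for $C_g$ with seed $\sigma_g$, and output
\[
M=X_1+\dots+X_N.
\]
Its circuit has size $O(K^{d+5}m)=O(K^5nb)$.

Let $Z_g$ be an independent matrix that is uniform on the tiles of $C_1\cup\dots\cup C_g$ and zero elsewhere. Put $H_g=Z_g+\sum_{g'>g}X_{g'}$, so that $H_0=M$ and $H_N$ is uniform. By (ii), $X_g$ vanishes outside $C_1\cup\dots\cup C_g$. Its tiles in the first $g-1$ classes are perfectly masked by $Z_{g-1}$. By (i), it follows that $H_{g-1}$ is distributed as
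\[
Z_{g-1}+T_{\sigma_g}\big|_{C_g}+\sum_{g'>g}X_{g'},
\]
where the middle term keeps only the tiles in $C_g$. The other terms are independent of $\sigma_g$. Replacing the array $T_{\sigma_g}$ by a uniform one yields $H_g$, at a cost of $n^2\eta$ in advantage. Summing over the $N=O(K^2)$ classes proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
We may assume $\eps<1$. Put $\lambda'=\max(\lambda,n^{\eps/2})$ and $\delta=\eps/8$, and take $D,\gamma$ from Conjecture~\ref{conj:prg}. Let $m=b^2$ be the least perfect square with $m^{1-\delta}\ge2\lambda'$. Then $m=O((\lambda')^{1+2\delta})$. Since $\lambda'\le n^2$, we get $b=O(n^{\eps/2}\sqrt\lambda)$.

If $b\ge n$, a uniform matrix already meets the size bound. Otherwise, fix an integer $d>\max(10/\eps,\,2/(\gamma\eps))$ and let $K=\lceil(n/b)^{1/d}\rceil$. Since $m\ge n^{\eps/2}$, we have $2\le K\le m^\gamma$ for large $n$. Apply Lemma~\ref{lem:lift} to the first $K$ blocks of the generator. The resulting dimension $bK^d$ lies between $n$ and $2^dn$, and we keep the top-left $n\times n$ submatrix.

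For large $n$, the circuit has size $O(n^{1+5/d}b)\le n^{1+\eps}\sqrt\lambda$. It is secure against size $2^{2\lambda'}-\poly(n)\ge2^\lambda$, with advantage at most $\poly(n)\cdot2^{-2\lambda'}\le2^{-\lambda}$.
\end{proof}

\section{Summary, Discussion and Open Problems}

Under low-noise LPN, a dense random matrix over a finite field can be replaced by a product of two sparse ones. An algorithm then pays only for the coordinates it changes and the coordinates it reads. This extends the cryptographic speedups of~\cite{VZ} to dynamic data structures, sparse inputs and exponentially large matrices. Several questions remain open.
\begin{itemize}
\item What is the optimal locality? It is $\Omega(\log n)$ by Proposition~\ref{prop:log}, and at most $\log^{2+\eps}n$ under the strongest form of our assumption.
\item Can a pseudorandom invertible matrix and its inverse both have small locality? Our construction gives no trapdoor for the inverse.
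\item Can locality $n^\eps$ be based on LPN with higher noise, such as $k^{-1/2}$?
\item Can security $2^{n}$ be achieved with near-linear size under an established assumption? Theorem~\ref{thm:exp} reaches only $n^{3/2+\eps}$.
\end{itemize}
Both constructions rely on additive masking over a finite field. They do not give trapdoored Gaussian matrices, and they do not bear on the conjecture about Kac's walk in~\cite{VZ}.

\begin{thebibliography}{99}\small
\bibitem{Ale} M. Alekhnovich. More on average case vs approximation complexity. FOCS 2003.
\bibitem{AL} B. Applebaum and S. Lovett. Algebraic attacks against random local functions and their countermeasures. STOC 2016.
\bibitem{AR} B. Applebaum and P. Raykov. Fast pseudorandom functions based on expander graphs. TCC 2016-B.
\bibitem{Beh} F. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA}, 1946.
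\bibitem{BCH} F. Benhamouda, C. Chen, S. Halevi, Y. Ishai, H. Krawczyk, T. Mour, T. Rabin and A. Rosen. Encrypted matrix-vector products from secret dual codes. CCS 2025.
\bibitem{BFKL} A. Blum, M. Furst, M. Kearns and R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO 1993.
\bibitem{BCG} E. Boyle, G. Couteau, N. Gilboa, Y. Ishai, L. Kohl and P. Scholl. Correlated pseudorandom functions from variable-density LPN. FOCS 2020.
\bibitem{BJN} M. Braverman, A. Jain and S. Newman. Optimal marginal mixing for transvection-based trapdoored matrices over large fields. arXiv:2611.05573, 2026.
\bibitem{BN} M. Braverman and S. Newman. Practical secure delegated linear algebra with trapdoored matrices. arXiv:2502.13060, 2025.
\bibitem{CKL} H. Y. Cheung, T. C. Kwok and L. C. Lau. Fast matrix rank algorithms and applications. \emph{J. ACM}, 2013.
\bibitem{GHKPV} A. G\'al, K. A. Hansen, M. Kouck\'y, P. Pudl\'ak and E. Viola. Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates. \emph{IEEE Trans. Inf. Theory}, 2013.
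\bibitem{Gol} O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.
\bibitem{GGM} O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. \emph{J. ACM}, 1986.
\bibitem{GGN} O. Goldreich, S. Goldwasser and A. Nussboim. On the implementation of huge random objects. \emph{SIAM J. Comput.}, 2010.
\bibitem{HRV} I. Haitner, O. Reingold and S. Vadhan. Efficiency improvements in constructing pseudorandom generators from one-way functions. STOC 2010.
\bibitem{HILL} J. H\aa stad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 1999.
\bibitem{Hesse} W. Hesse. Directed graphs requiring large numbers of shortcuts. SODA 2003.
\bibitem{HL} M. Hhan and H. Lee. Trapdoored Clifford operators and applications. arXiv:2610.01848, 2026.
\bibitem{KLMS} M. Kouck\'y, B. Loff, T. Molli and M. Saks. The natural proofs barrier against data-structure lower bounds. 2026.
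\bibitem{Larsen} K. G. Larsen. The cell probe complexity of dynamic range counting. STOC 2012.
\bibitem{Luby} M. Luby. LT codes. FOCS 2002.
\bibitem{Prange} E. Prange. The use of information sets in decoding cyclic codes. \emph{IRE Trans. Inf. Theory}, 1962.
\bibitem{Pud} P. Pudl\'ak. Communication in bounded depth circuits. \emph{Combinatorica}, 1994.
\bibitem{RT} J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. \emph{SIAM J. Discrete Math.}, 2000.
\bibitem{Raz} R. Raz. A note on natural-proofs for super-linear lower bounds for linear functions. ECCC TR26-008, 2026.
\bibitem{RR} A. Razborov and S. Rudich. Natural proofs. \emph{J. Comput. Syst. Sci.}, 1997.
\bibitem{RS} I. Ruzsa and E. Szemer\'edi. Triple systems with no six points carrying three triangles. \emph{Combinatorics (Keszthely, 1976)}, 1978.
\bibitem{VZ} V. Vaikuntanathan and O. Zamir. Improving algorithmic efficiency using cryptography. arXiv, February 2025; SODA 2026.
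\end{thebibliography}

\end{document}
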